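# A Data-Independent Bound and an Exact Convergence Criterion for the Two-Block Potts ADMM with Nondecreasing Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storath and Weinmann split the four-neighbor Potts problem into column and row problems coupled by the alternating direction method of multipliers (ADMM). They proved convergence for increasing coupling parameters with $\sum_k\mu_k^{-1/2}<\infty$. We treat every positive nondecreasing sequence, bounded or not. For $N$ pixels, any number of channels, jump penalty $\gamma$, and $\mu_\infty=\lim\mu_k$, the iterates asymptotically stay within $24N\sqrt{\gamma(1+\mu_\infty)}/\mu_\infty$ of a single image in the maximum norm. This image is a local minimizer if $\sum_k1/\mu_k=\infty$. In particular, the method converges whenever $\mu_k$ increases to infinity. This condition is also necessary for convergence on all images: for every $M\ge1$ there is a scalar image with $O(M)$ pixels on which no run with $\mu_k\le M$ converges. Finally, one fixed two-channel image has, for suitable initial values, stable periodic runs with arbitrarily large constant $\mu$. They show that the order $\mu_\infty^{-1/2}$ of the bound is optimal.

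**Key words.** Potts model, piecewise constant Mumford–Shah model, ADMM splitting, coupling parameter, convex clustering, periodic orbits

**AMS subject classifications.** 94A08, 68U10, 65K10, 90C26

## 1. Introduction

The Potts model partitions an image by balancing the length of the region boundaries against the distance to the data. Let $f$ be an $m\times n$ image with values in $\mathbb R^s$, let $N=mn$, and let $\gamma>0$. With the four-neighborhood, the problem reads

$$\gamma\|\nabla_1u\|_0+\gamma\|\nabla_2u\|_0+\|u-f\|_2^2\to\min. \tag{1.1}$$

Here $\|\nabla_1u\|_0$ and $\|\nabla_2u\|_0$ count the vertical and the horizontal edges of the pixel grid across which $u$ jumps.

Storath and Weinmann [13] proposed the ADMM iteration

$$\begin{cases}
u^{k+1}\in\arg\min_u\ \gamma\|\nabla_1u\|_0+\frac12\|u-f\|_2^2+\langle\lambda^k,u\rangle+\frac{\mu_k}2\|u-v^k\|_2^2,\\
v^{k+1}\in\arg\min_v\ \gamma\|\nabla_2v\|_0+\frac12\|v-f\|_2^2-\langle\lambda^k,v\rangle+\frac{\mu_k}2\|v-u^{k+1}\|_2^2,\\
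\lambda^{k+1}=\lambda^k+\mu_k(u^{k+1}-v^{k+1}),
\end{cases}\tag{1.2}$$

with coupling parameters $\mu_k>0$. Its subproblems separate into univariate Potts problems, which dynamic programming solves exactly.

By a *run* we mean any sequence satisfying (1.2), with any initial values $v^0,\lambda^0$ and any choice among the minimizers. The initialization in [13] is $v^0=f$, $\lambda^0=0$. A run *converges* if $u^k$ and $v^k$ have a common limit.

### 1.1. State-of-the-art convergence results

Theorem 1 of [13] asserts convergence for geometrically growing $\mu_k$. Its proof covers increasing sequences with

$$\sum_k\mu_k^{-1/2}<\infty, \tag{1.3}$$

which excludes even quadratic growth. The same condition is used for univariate inverse problems in [14]; see [15] for a multivariate splitting. Chan, Wang, and Elgendy [1] treat ADMM with general bounded denoisers, where the penalty is multiplied by a fixed factor in every step or according to a residual test. Their proof was completed in [4]. For a different, majorization-based Potts method, Kiefer, Storath, and Weinmann [6] obtain convergence to local minimizers along subsequences.

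The general theory of nonconvex ADMM does not cover (1.2), since both blocks are discontinuous. The results of [9, 16] need a smooth block, and the increasing-penalty variant of [19] needs a continuous one. Recently, Lin, Yang, Chen, and Ma [10] proved convergence results for large fixed penalties with two nonsmooth blocks. They assume a Lipschitz and uniformly prox-regular penalty, a uniformly prox-regular constraint set, and a subtransversality condition. Cycles of ADMM are known for other problems; see, e.g., [17, 18].

We are not aware of an earlier publication that weakens (1.3) for the iteration (1.2) or that describes its behavior for bounded coupling.

### 1.2. Our contribution

Our main result, Theorem 1, is one estimate for all nondecreasing coupling sequences. It bounds the asymptotic distance of the iterates from a single image, independently of the data, the initial values, and the number of channels. For unbounded sequences it gives convergence with no growth condition. For bounded sequences it confines the iterates near one local minimizer.

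Two constructions complement the estimate.

- Theorem 2 gives scalar images on which all runs with a prescribed bound on $\mu_k$ fail to converge. Hence a nondecreasing sequence yields convergence for images of all sizes if and only if it is unbounded.
- Theorem 3 shows that a large constant coupling does not guarantee convergence from all initial values, even if the required size may depend on the image. The example has two channels, and its oscillation has the same order in $\mu$ as the bound of Theorem 1.

The proof of Theorem 1 observes the iterates through the proximal map of the convex clustering penalty [5, 12]. The fusion property of this map (Lemma 2) is known. The new point is that the map removes the nonconvex part of an ADMM step exactly. We estimate the remaining motion in the manner of Łojasiewicz and Kurdyka [7], one stratum at a time, as is done for subgradient methods in [2, 8]. Theorem 3 uses the established device of prescribing the branches of an iteration and solving for a fixed point of the return map; cf. [18].

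### 1.3. Organization of the paper

Section 2 rewrites the iteration and states the main estimate. Section 3 contains the results on nonconvergence, and section 4 concludes. The two longer proofs are in the appendices.

## 2. ADMM splitting with nondecreasing coupling

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^s$ and $\|\cdot\|_\infty$ for the largest modulus over all pixels and channels. A *segment* of a univariate signal is a maximal interval on which it is constant. We begin with standard facts on the subproblems.

**Lemma 1.** *Let $\kappa>0$ and $\delta=\sqrt{2\kappa}$. Let $x$ minimize the univariate functional $\kappa\|\nabla x\|_0+\|x-a\|_2^2$.*

*(i) The residual $a-x$ sums to zero on each segment, and $|a_i-x_i|\le\delta$ for all $i$.*

*(ii) If adjacent segments have lengths $l,l'$ and their values differ by $d$, then $\frac{ll'}{l+l'}|d|^2\ge\kappa$.*

*(iii) If $|a_i-a_{i+1}|>2\delta$, then the minimizers are exactly the concatenations of minimizers for the data up to $i$ and for the data from $i+1$ on.*

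*Proof.* Replacing the value on a segment by the mean of $a$ adds no jump. Replacing $x_i$ by $a_i$ adds at most two jumps. This gives (i). Replacing two adjacent segments by their joint mean saves a jump and raises the data term by $\frac{ll'}{l+l'}|d|^2$, which gives (ii). In (iii), every minimizer and every such concatenation jumps between $i$ and $i+1$, by (i). On signals with this jump, the functional equals $\kappa$ plus the two partial functionals. ∎

We set

$$t_k=\frac1{1+\mu_k},\qquad \kappa_k=2\gamma t_k,\qquad \delta_k=2\sqrt{\gamma t_k},\qquad h_k=2t_k(1-t_k)\le\tfrac12 .$$

Completing squares in (1.2) shows that the columns of $u^{k+1}$ and the rows of $v^{k+1}$ solve univariate problems with parameter $\kappa_k$. The respective data are

$$a^k=t_k(f+\mu_kv^k-\lambda^k),\qquad b^k=t_k(f+\mu_ku^{k+1}+\lambda^k).$$

We introduce

$$p^k=a^k-u^{k+1},\quad q^k=b^k-v^{k+1},\quad r^k=t_k(f+\lambda^k-v^k),\quad w^k=v^k+h_k(f-v^k).$$

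Since $t_k\mu_k=1-t_k$, we have $b^k=(1-t_k)u^{k+1}+t_kv^k+r^k$. Substitution yields

$$a^k=v^k+2t_k(f-v^k)-r^k,\qquad b^k=w^k+t_kr^k-(1-t_k)p^k,\qquad r^{k+1}=\frac{t_{k+1}}{t_k}q^k. \tag{2.1}$$

In particular,

$$v^{k+1}-w^k=t_kr^k-(1-t_k)p^k-q^k. \tag{2.2}$$

Thus a step consists of a relaxation $v^k\mapsto w^k$ toward the data, followed by the perturbation (2.2). Adding up the bounds of Lemma 1(i) for these perturbations leads to (1.3). The next theorem needs no such summability.

**Theorem 1.** *Let $0<\mu_0\le\mu_1\le\cdots$ and $\mu_\infty=\lim_k\mu_k\in(0,\infty]$. For every run of (1.2) there is an image $u^*$ such that*

$$\limsup_{k\to\infty}\ \max\{\|u^k-u^*\|_\infty,\|v^k-u^*\|_\infty\}\le 24N\,\frac{\sqrt{\gamma(1+\mu_\infty)}}{\mu_\infty}. \tag{2.3}$$

*For $\mu_\infty=\infty$ the right-hand side is read as zero, so the run converges. If $\sum_k1/\mu_k=\infty$, in particular if $\mu_\infty<\infty$, then $u^*$ can be chosen as a local minimizer of (1.1).*

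We prove this in Appendix A.

## 3. Bounded coupling parameters

We call $u$ a *fixed point for $\mu$* if, for some $\lambda$, the constant sequence $(u,u,\lambda)$ is a run with $\mu_k\equiv\mu$. Let $t,\kappa,\delta$ be the constants of section 2 for this $\mu$. Writing $p=t(f-u-\lambda)$ and $q=t(f-u+\lambda)$, we see that $u$ is a fixed point if and only if there are $p,q$ with

$$\begin{gathered}
p+q=2t(f-u),\\
u\in\arg\min_x\ \kappa\|\nabla_1x\|_0+\|x-u-p\|_2^2,\qquad
u\in\arg\min_x\ \kappa\|\nabla_2x\|_0+\|x-u-q\|_2^2 .
\end{gathered}\tag{3.1}$$

### 3.1. Images without convergent runs

**Theorem 2.** *Let $\gamma,M>0$, and let $n\ge4(1+M)$ be even. There is a scalar $2\times n$ image $f$ for which no run with $\liminf_k\mu_k\le M$ converges. The sequence $\mu_k$ need not be monotone.*

*Proof.* Suppose that such a run converges to $u$. Pass to a subsequence with $\mu_k\to\mu\in[0,M]$. The residuals $q^k$ are bounded by Lemma 1(i). Hence $\lambda^k$ is bounded along the subsequence, and we may assume $\lambda^k\to\lambda$. The jump counts are lower semicontinuous, so $u$ minimizes both functionals in (1.2) with $(v^k,u^{k+1},\lambda^k,\mu_k)$ replaced by $(u,u,\lambda,\mu)$. This remains true after adding $\frac{M-\mu}2\|\cdot-u\|_2^2$. Thus $u$ is a fixed point for $M$. We construct an image that has none.

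Let $t,\kappa,\delta$ belong to $M$, and let

$$W=\{(1,j):j\equiv0 \bmod 4\}\cup\{(2,j):j\equiv2\bmod4\}.$$

The other $3n/2\ge6/t$ pixels form the path

$$(2,1),(1,1),(1,2),(1,3),(2,3),(2,4),(2,5),(1,5),\dots$$

Two of its pixels are neighbors only if they are consecutive, and its straight pieces have at most three pixels. Set $\rho=\delta t/6$ and $f=\rho l$ on the $l$th pixel of the path. On $W$, let $f$ be a constant larger than $3n\rho/2+2\delta/t$.

Assume (3.1). Lemma 1(i) gives $\|f-u\|_\infty\le\delta/t$, so $u$ jumps across every edge between $W$ and the path. Call a maximal interval of the path on which $u$ is constant a *plateau*. A plateau is a union of column segments and also a union of row segments. Hence $p$ and $q$ sum to zero on it, and $u$ equals the mean of $f$ there.

Consider a plateau with $L\ge2$ pixels, and sum $p+q$ over its first $j=\lfloor L/2\rfloor$ pixels. By (3.1), the sum has modulus $t\rho\,j(L-j)$. On the other hand, only the segment containing both the $j$th and the $(j+1)$st pixel contributes. It has at most three pixels, so one of its two parts is a single pixel. By Lemma 1(i), the sum has modulus at most $\delta$. As $j(L-j)\ge(L^2-1)/4$, we obtain

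$$L^2\le1+\frac{4\delta}{t\rho}=1+\frac{24}{t^2}<\frac{25}{t^2}.$$

So all plateaus are shorter than $5/t$, and there are at least two of them. The jump between adjacent plateaus of lengths $L,L'$ has height $d=\rho(L+L')/2<5\delta/6$. The two segments meeting at this jump have at most three pixels together. Lemma 1(ii) therefore gives $d^2\ge\frac32\kappa=\frac34\delta^2$. This is a contradiction because $\frac34>\frac{25}{36}$. ∎

Theorems 1 and 2 give an exact criterion.

**Corollary 1.** *For $\gamma>0$ and a positive nondecreasing sequence $\mu_k$, the following are equivalent.*

*(a) $\mu_k\to\infty$.*

*(b) Every run converges, for images of every size and with any number of channels.*

*(c) Every scalar image, of every size, has at least one convergent run.*

The image in Theorem 2 needs only about $8(1+M)$ pixels. Up to a constant factor, no smaller scalar image lacks fixed points.

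**Proposition 1.** *If $s=1$ and $1+\mu\ge8N$, then every global minimizer $u$ of (1.1) is a fixed point for $\mu$.*

*Proof.* Let $G$ be the graph of the edges across which $u$ does not jump. For a nonempty pixel set $A$, let $\partial A$ be the set of edges of $G$ leaving $A$. Adding a constant to $u$ on $A$ creates at most $|\partial A|$ jumps. The best constant lowers the data term by $|\sum_A(f-u)|^2/|A|$. Hence

$$\Big|\sum_A(f-u)\Big|\le\sqrt{\gamma N}\,|\partial A|.$$

By the supply–demand theorem [3], these cut conditions give a flow $\varphi$ on $G$ with $|\varphi_e|\le\sqrt{\gamma N}$ and $f-u=\nabla_1^T\varphi_1+\nabla_2^T\varphi_2$. They also show that $u$ is the mean of $f$ on each component of $G$. Merging two adjacent components, as in Lemma 1(ii), shows that every jump of $u$ has squared height at least $4\gamma/N$.

Put $p=2t\nabla_1^T\varphi_1$ and $q=2t\nabla_2^T\varphi_2$. Replacing $x=u$ by $x=u+z$ changes the first functional in (3.1) by at least

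$$\kappa\big(\|\nabla_1(u+z)\|_0-\|\nabla_1u\|_0\big)-4t\langle\varphi_1,\nabla_1z\rangle+\tfrac14\|\nabla_1z\|_2^2 .$$

An edge with a new jump contributes at least $\kappa-16t^2\gamma N\ge0$. An edge whose jump is removed contributes at least $\gamma/N-\kappa\ge0$. The other contributions are nonnegative. The same argument applies to the second functional. ∎

### 3.2. Periodic runs for arbitrarily large coupling

In Theorem 2 the image depends on $M$. One might still hope that each image has a threshold above which every run with constant coupling converges. This fails already for two channels.

**Theorem 3.** *Let $\gamma=125$. There are a $3\times218$ image $f$ with values in $\mathbb R^2$ and arbitrarily large numbers $\mu$ for which (1.2) with $\mu_k\equiv\mu$ has a nonconstant periodic run. All subproblems along this run have unique minimizers. Every run that starts sufficiently close to it satisfies*

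$$\limsup_{k\to\infty}\|u^k-u^*\|_\infty\ge\frac9{\sqrt{1+\mu}}\qquad\text{for every image }u^*. \tag{3.2}$$

Hence the right-hand side of (2.3) cannot be replaced by $o(\mu_\infty^{-1/2})$, even with constants that depend on the image. The construction is in Appendix B.

## 4. Conclusion

For nondecreasing coupling parameters, the two-block Potts ADMM converges on all images exactly when the parameters are unbounded. For a large finite limit $\mu_\infty$, its iterates eventually stay within $O(N\sqrt{\gamma/\mu_\infty})$ of one local minimizer. A two-channel example shows that the order in $\mu_\infty$ is optimal.

We have not determined the optimal dependence on $N$, nor whether Theorem 3 has a scalar counterpart. The near-isotropic and the weighted variants of [13] are not covered here.

## Appendix A. Proof of Theorem 1

Fix $\eta>0$. On $\mathbb R^N$ we consider the convex clustering penalty, taken over *all* pairs of pixels, and its proximal map:

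$$R(y)=\sum_{i<j}|y_i-y_j|,\qquad \Pi(x)=\arg\min_y\ \tfrac12\|y-x\|_2^2+\eta R(y).$$

We have $y=\Pi(x)$ if and only if

$$x_i-y_i=\eta\sum_{l\ne i}\xi_{il}\quad\text{for all } i,\qquad\text{with some }\ \xi_{il}=-\xi_{li}\in\operatorname{Sign}(y_i-y_l). \tag{A.1}$$

Here $\operatorname{Sign}$ is the subdifferential of the modulus. Monotonicity of $\partial R$ gives the usual inequality

$$\|\Pi(x)-\Pi(x')\|_2^2\le\langle x-x',\Pi(x)-\Pi(x')\rangle. \tag{A.2}$$

**Lemma 2.** *We have $\|x-\Pi(x)\|_\infty\le(N-1)\eta$. If $|x_i-x_j|\le2\eta$, then $\Pi(x)_i=\Pi(x)_j$.*

*Proof.* The first claim follows from (A.1). Let $y=\Pi(x)$ and $y_i>y_j$. Then $\xi_{ij}=1=-\xi_{ji}$, and $\xi_{il}\ge\xi_{jl}$ for $l\ne i,j$. Hence $x_i-x_j\ge y_i-y_j+2\eta>2\eta$. ∎

**Lemma 3.** *For each $f\in\mathbb R^N$ there is a function $\Phi:\mathbb R^N\to[0,\infty)$ such that*

$$\|\Pi(x')-\Pi(x)\|_2\le\Phi(\Pi(x))-\Phi(\Pi(x'))$$

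*whenever $x'=x+h(f-x)$ with $0\le h\le1$.*

*Proof.* Partition $\mathbb R^N$ into the finitely many convex sets $C_\sigma$ on which the pattern $\sigma_{ij}=\operatorname{sign}(y_i-y_j)\in\{-1,0,1\}$ is constant. On $C_\sigma$ the subdifferential of $R$ is a fixed convex set $D_\sigma$. Hence $X_\sigma=\Pi^{-1}(C_\sigma)=C_\sigma+\eta D_\sigma$ is convex, and the sets $X_\sigma$ partition $\mathbb R^N$.

Let $P_\sigma$ be the orthogonal projection that averages over the level sets prescribed by $\sigma$, and let $(g_\sigma)_i=\sum_j\sigma_{ij}$. Then $P_\sigma g_\sigma=g_\sigma$, and $R(y)=\langle g_\sigma,y\rangle$ on $C_\sigma$. Averaging (A.1) over a level set cancels the terms $\xi_{il}$ inside it. Therefore

$$\Pi(x)=P_\sigma x-\eta g_\sigma\qquad(x\in X_\sigma). \tag{A.3}$$

Put $E(y)=\frac12\|y-f\|_2^2+\eta R(y)$. Completing the square gives $E(y)=c_\sigma+\frac12\|y-P_\sigma f+\eta g_\sigma\|_2^2$ on $C_\sigma$, with a constant $c_\sigma$. Thus

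$$E(\Pi(x))=c_\sigma+\tfrac12\|P_\sigma(x-f)\|_2^2\qquad(x\in X_\sigma). \tag{A.4}$$

By continuity, (A.3) and (A.4) hold on the closure of $X_\sigma$. We define

$$\Phi(y)=\sum_\sigma\sqrt{2\max\{E(y)-c_\sigma,0\}}.$$

Let $x(\alpha)=f+(1-\alpha)(x-f)$ and $y(\alpha)=\Pi(x(\alpha))$. Since the $X_\sigma$ are convex, $[0,h]$ splits into finitely many intervals $[\alpha,\beta]$ on each of which $x(\cdot)$ stays in the closure of one $X_\sigma$. On such an interval, (A.3) and (A.4) give $E(y(\alpha))\ge E(y(\beta))$ and

$$\begin{aligned}
\|y(\beta)-y(\alpha)\|_2&=(\beta-\alpha)\|P_\sigma(x-f)\|_2\\
&=\sqrt{2(E(y(\alpha))-c_\sigma)}-\sqrt{2(E(y(\beta))-c_\sigma)}\\
&\le\Phi(y(\alpha))-\Phi(y(\beta)).
\end{aligned}$$

The last step holds because every summand of $\Phi$ is a nondecreasing function of $E$. Summing over the intervals proves the claim. ∎

*Proof of Theorem 1.* Let

$$\varepsilon=\lim_k\frac{\delta_k}{1-t_k}=\frac{2\sqrt{\gamma(1+\mu_\infty)}}{\mu_\infty}.$$

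*Step 1: size of a step.* Let $k\ge1$. By Lemma 1(i), (2.1), and $t_k\le t_{k-1}$, each of $p^k,q^k,r^k$ has maximum norm at most $\delta_k$. By (2.2), $\|v^{k+1}-w^k\|_\infty\le2\delta_k$. Hence $e_k=\|f-v^k\|_\infty$ satisfies

$$e_{k+1}\le(1-h_k)e_k+2\delta_k .$$

If $\mu_\infty<\infty$, then $h_k$ has a positive limit, and $\limsup e_k\le\lim2\delta_k/h_k$. If $\mu_\infty=\infty$, we use $2\delta_k/h_k\le ct_k^{-1/2}$ with $c=2\sqrt\gamma/(1-t_0)$. This bound is nondecreasing in $k$, so induction gives $e_k\le\max\{e_1,ct_k^{-1/2}\}$. In both cases, $\limsup t_ke_k\le\varepsilon$.

Fix $\varepsilon'>\varepsilon$, and choose $K\ge1$ such that $\delta_k\le\varepsilon'$ and $t_ke_k\le\varepsilon'$ for $k\ge K$. For these $k$, both $v^k$ and $v^{k+1}$ are within $2\varepsilon'$ of $w^k$. Moreover,

$$\|u^{k+1}-w^k\|_\infty=\|2t_k^2(f-v^k)-r^k-p^k\|_\infty\le4\varepsilon'.$$

So any two of $v^k,w^k,u^{k+1},v^{k+1}$ are within $\eta:=6\varepsilon'$ of each other. We use this $\eta$ in the definition of $\Pi$ and apply $\Pi$ to images channel by channel.

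*Step 2: $\Pi$ removes the perturbation.* Call a vertical edge *closed at step $k$* if $u^{k+1}$ does not jump across it. Call a horizontal edge closed at step $k$ if at least one of $v^k,v^{k+1}$ does not jump across it.

By Lemma 1(i) and (2.1), $p^k$ sums to zero on the column segments of $u^{k+1}$. Likewise, $q^k$ and $r^k$ sum to zero on the row segments of $v^{k+1}$ and $v^k$, respectively. Hence (2.2) gives

$$\langle v^{k+1}-w^k,y\rangle=0\quad\text{if $y$ has no jump across the edges closed at step $k$.} \tag{A.5}$$

Let $k\ge K$. By Step 1, each channel of $w^k$ and of $v^{k+1}$ changes by at most $2\eta$ across a closed edge. By Lemma 2, neither $\Pi(w^k)$ nor $\Pi(v^{k+1})$ jumps across it. Now (A.2) and (A.5) yield the exact identity

$$\Pi(v^{k+1})=\Pi(w^k)=\Pi\big(v^k+h_k(f-v^k)\big).$$

Put $y^k=\Pi(v^k)$. Applying Lemma 3 in each channel and telescoping, we get $\sum_{k\ge K}\|y^{k+1}-y^k\|_2<\infty$. Thus $y^k$ converges to some $y^*$.

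*Step 3: the image $u^*$.* Let $G$ be the graph on all pixels whose edges are those closed at infinitely many steps. Let $P$ be the orthogonal projection that averages over the components of $G$. Neither depends on $\varepsilon'$. For large $k$ all closed edges belong to $G$, so (A.5) gives $Pv^{k+1}=Pw^k$. That is,

$$Pv^{k+1}-Pf=(1-h_k)(Pv^k-Pf). \tag{A.6}$$

Therefore $u^*=\lim_kPv^k$ exists.

Across each edge of $G$, infinitely many $y^k$ have no jump. Hence $Py^*=y^*$, and

$$\|v^k-Pv^k\|_\infty=\|(I-P)(v^k-y^*)\|_\infty\le2\|v^k-y^*\|_\infty .$$

With Lemma 2 we obtain $\limsup\|v^k-u^*\|_\infty\le2(N-1)\eta$. Since $\|u^{k+1}-v^{k+1}\|_\infty\le\eta$, the left-hand side of (2.3) is at most $12N\varepsilon'$. Letting $\varepsilon'\downarrow\varepsilon$ proves (2.3).

*Step 4: local minimality.* We have $h_k\ge2(1-t_0)^2/\mu_k$. So $\sum1/\mu_k=\infty$ implies $\sum h_k=\infty$, and (A.6) gives $u^*=Pf$.

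An image $u$ sufficiently close to $u^*$ has all the jumps of $u^*$. If it has a further jump, the extra cost $\gamma$ exceeds the change of the data term. Otherwise $u=Pu$, and so $\|u-f\|_2\ge\|Pf-f\|_2$. Thus $u^*$ is a local minimizer of (1.1). ∎

## Appendix B. Proof of Theorem 3

*Step 1: the image.* We call a $3\times218$ image *symmetric* if it is invariant under the reflection $j\mapsto219-j$ of the columns combined with a sign change of the first channel. Consider the strips

$$A=\{1\}\times\{1,\dots,100\},\quad B=\{2\}\times\{100,\dots,119\},\quad C=\{3\}\times\{1,\dots,100\},$$

together with the mirror images of $A$ and $C$. These five strips touch each other only in the *contact columns* 100 and 119. All other pixels form the background. Let $f$ be symmetric, equal to $(0,1)$ on the background, and constant on the strips with

$$f_A=(0.1,-0.05),\qquad f_B=(0,-0.5),\qquad f_C=(0.04,0.1).$$

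Put $\tau=(1+\mu)^{-1/2}$ and divide all iterates by $\tau$. The data become $f/\tau$, and the constants become $\kappa=250$, $t=\tau^2$, and $h=2\tau^2(1-\tau^2)$. We use $(v,r)$ in place of $(v,\lambda)$ as the state.

We consider symmetric states with three properties:

- On the background, $v=f/\tau$ and $r=0$.
- The image $v$ is constant on each strip and sums to zero over the union of the strips.
- On each strip, $r$ sums to zero and is constant outside the contact columns.

Such a state is determined by its column 100. We identify it with a pair of triples $(v,r)\in Z\times(\mathbb R^2)^3$, where

$$Z=\{(z_A,z_B,z_C)\in(\mathbb R^2)^3:\ z_{B,1}=0,\ \ 10z_{A,2}+z_{B,2}+10z_{C,2}=0\}.$$

We also write $f$ for the triple $(f_A,f_B,f_C)\in Z$.

*Step 2: forced steps.* Define

$$Q_1a=\tfrac12(a_A-a_B,\ a_B-a_A,\ 0),\qquad Q_2a=\tfrac12(0,\ a_B-a_C,\ a_C-a_B).$$

These are the residuals of merging the upper pair and the lower pair of a column. A *forced step* of type $Q\in\{0,Q_1,Q_2\}$ sets $p=Qa$ in the contact columns and $p=0$ elsewhere. It then obtains the new $v$ by averaging $b$ over each strip.

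The strip averages of $p$ are $Dp=\big(p_A/100,\ (0,p_{B,2}/10),\ p_C/100\big)$. This triple lies in $Z$ because $p_A+p_B+p_C=0$. By (2.1), a forced step preserves our class of states and reads

$$\begin{aligned}
a&=v+2\tau f-2\tau^2v-r,\qquad p=Qa,\\
v^+&=v+2(1-\tau^2)(\tau f-\tau^2v)-(1-\tau^2)Dp,\\
r^+&=\tau^2r-(1-\tau^2)(p-Dp).
\end{aligned}\tag{B.1}$$

We give conditions under which it is the unique step of (1.2). For bounded triples $v,r$ and small $\tau$, Lemma 1(iii) separates the background from the strips. The background pieces have constant data, and all columns except the contact columns fall into single pixels. On a strip, the constant is the unique minimizer if

$$\textstyle\sum_{\text{strip}}|q|^2<250, \tag{B.2}$$

since a jump costs 250.

For a contact column, put $X=|a_A-a_B|^2$ and $Y=|a_C-a_B|^2$. The types $0,Q_1,Q_2$ cost $500$, $250+X/2$, and $250+Y/2$. Merging all three pixels costs at least $|a_A-a_C|^2/3$. So if $|a_A-a_C|^2>1500$, the unique optimal choice is

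$$Q_1\ \text{ if } X<500<Y,\qquad Q_2\ \text{ if } Y<500<X,\qquad 0\ \text{ if } X,Y>500. \tag{B.3}$$

*Step 3: the limit $\tau=0$.* Let $x\in Z$ be the unique triple with $x_A-x_B=(20,-10)$ and $x_C-x_B=(-2,24)$. Starting at $(x,0)$, apply (B.1) with $\tau=0$ and the types $Q_1,Q_2,0$. The first two residuals are

$$p=\big((10,-5),(-10,5),0\big),\qquad p'=\big(0,(-4,-10),(4,10)\big).$$

The data $a$ of the three steps are $x$, $\ x+p-2Dp$, and $x-Dp+p'-2Dp'$. Since $D(p+p')=f$, the resulting state is $(x-f,0)$. The table lists these data, and also the triples $x-\alpha f$ for $0\le\alpha\le1$.

| $a$ | $a_A-a_B$ | $a_C-a_B$ | $X$ | $Y$ |
|---|---|---|---|---|
| first step | $(20,-10)$ | $(-2,24)$ | $500$ | $580$ |
| second step | $(39.8,-18.9)$ | $(8,20)$ | $>1900$ | $464$ |
| third step | $(23.9,-1.45)$ | $(5.92,42.3)$ | $>570$ | $>1800$ |
| $x-\alpha f$ | $(20-0.1\alpha,\,-10-0.45\alpha)$ | $(-2-0.04\alpha,\,24-0.6\alpha)$ | $\ge500$ | $>540$ |

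In every row, $|a_A-a_C|^2>1600$. The largest strip sums in (B.2) occur on $B$. They equal $2\cdot125-20\cdot0.25=245$ in the first step and $2\cdot116-20=212$ in the second. All strip sums vanish in the third step.

*Step 4: a forced periodic orbit.* Let $L$ be a large integer, $\theta\in[\frac12,2]$, and $\tau=\theta/(2L)$. Consider one step of type $Q_1$, one of type $Q_2$, and $L$ steps of type $0$. The last $L$ steps act by

$$(v,r)\mapsto\Big((1-h)^Lv+\frac{1-(1-h)^L}{\tau}f,\ \tau^{2L}r\Big).$$

Here $hL=\theta\tau(1-\tau^2)$. As $L\to\infty$, the coefficients of the affine map describing all $L+2$ steps therefore converge, uniformly in $\theta$, to those of

$$(v,r)\mapsto\big(v-D(p+p')+\theta f,\ 0\big). \tag{B.4}$$

In this formula $p,p'$ are the residuals of the first two steps at $\tau=0$, which depend linearly on $(v,r)$. By Step 3, $(\theta x,0)$ is a fixed point of (B.4).

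The linear part of (B.4) does not have the eigenvalue 1. Indeed, a vector fixed by it has $r=0$ and $D(p+p')=0$. The $A$-component gives $p=0$, so $v_A=v_B$. The $C$-component then gives $p'=0$, so $v_B=v_C$. The only constant triple in $Z$ is zero.

Consequently, for large $L$ the map of the $L+2$ steps has a unique fixed point. It depends continuously on $\theta$ and tends uniformly to $(\theta x,0)$. Let $a_j$ be the data in step $j$ of the resulting periodic orbit, and let $X_j$ be the corresponding value of $X$. Then $a_{L+3}=a_1$. The triples $a_1,a_2,a_3$ tend to $\theta$ times those of Step 3. Uniformly for $4\le j\le L+3$, we have

$$a_j=\theta(x-\alpha_jf)+o(1),\qquad \alpha_j=\frac{L+3-j}{L},$$

and the state entering step $j$ has $r=O(\tau^2)$.

*Step 5: choice of $\mu$.* For $4\le j\le L+2$, (B.1) gives $a_{j+1}-a_j=2\tau f+O(\tau^2)$. Since $f_A-f_B=(0.1,0.45)$, we obtain

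$$X_{j+1}-X_j=-4\tau\theta\,(2.5+0.2125\,\alpha_j)+o(\tau)<0$$

for large $L$, uniformly in $j$ and $\theta$.

The mean $\frac12(X_{L+2}+X_{L+3})$ is continuous in $\theta$ and tends uniformly to $500\theta^2$. By the intermediate value theorem it equals 500 at some $\theta_L$, and $\theta_L\to1$. For this choice,

$$X_1=X_{L+3}<500<X_{L+2}<\dots<X_4 .$$

All other inequalities needed for (B.2) and (B.3) hold in the limit with a fixed margin, by Step 3. Hence they hold for large $L$. The forced orbit is thus a run of (1.2) with unique minimizers. Its coupling parameter $\mu=4L^2/\theta_L^2-1$ tends to infinity with $L$.

At the pixel $(1,100)$, the values of $u=a-p$ in the first two steps tend to $x_A-(10,-5)$ and $x_A+(9.8,-4.9)$. Their first channels differ by $19.8$. Undoing the scaling, we obtain (3.2) for the periodic run, with strict inequality, once $L$ is large.

*Step 6: nearby initial values.* Fix such a $\mu$ and return to the unscaled variables. Start from arbitrary nearby initial values, not necessarily symmetric, and impose in each step the column and row partitions of the periodic run. For $k\ge1$, the variable $z^k=v^k+\lambda^k/\mu$ then satisfies

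$$v^k=J_k(z^k),\qquad u^{k+1}=J_k'(2v^k-z^k),\qquad z^{k+1}=\tfrac12\big(I+(2J_k'-I)(2J_k-I)\big)z^k .$$

Here $J_k,J_k'$ are the proximal maps of $\frac1{2\mu}\|\cdot-f\|_2^2$ restricted to the subspaces given by the partitions. This is a convex Douglas–Rachford step, so the map $z^k\mapsto z^{k+1}$ is nonexpansive [11]. The perturbed sequence therefore stays uniformly close to the periodic one for all $k$.

Along the periodic run, each imposed partition is the strict minimizer among finitely many costs that depend continuously on the data. It remains so after a small perturbation. Hence the perturbed sequence is the unique run with its initial values, and it satisfies (3.2). ∎
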